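# Smoothing technique with pointwise cutting planes for infinite-dimensional problems with controls of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems over functions of time, with bounded pointwise constraints on an $m$-dimensional control and finitely many coupling constraints. The double smoothing method of Devolder, Glineur and Nesterov reaches accuracy $\epsilon$ in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations. Each iteration makes one *sweep*: it fixes a vector of multipliers and solves the resulting pointwise problem at every time. We show that, for fixed $m$, a primal-dual $\epsilon$-solution can be found with

$$O\left((M/\epsilon)^{\frac{2m-2}{3m-1}}\ln^{m+2}(2M/\epsilon)\right)$$

of the same sweeps. Here $M$ is a bound on an optimal multiplier times the integrated size of the coupling matrix and the controls. The estimate does not otherwise depend on the number of coupling constraints. Its exponent is $0$, $2/5$ and $1/2$ for $m=1,2,3$, and is below $2/3$ for every $m$. Only sweeps are counted. The auxiliary computations are assumed exact and are much heavier than a gradient step.

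**Keywords:** convex optimization, optimal control, complexity bounds, smoothing technique, cutting planes.

## 1 Introduction

Many control problems split into independent small problems, one for each time, once their coupling constraints are priced by Lagrange multipliers. We call the solution of all these problems for one vector of multipliers a *sweep*. Devolder, Glineur and Nesterov [4] regularize the dual function twice and apply a fast gradient method. They obtain a nearly optimal and nearly feasible control after $O(\frac1\epsilon\ln\frac1\epsilon)$ sweeps.

Other smoothing schemes need $O(1/\epsilon)$ iterations [16, 18]. This order is optimal for first-order methods when only the operator norm of the coupling is bounded [17]. The assumptions of [4] also bound its Hilbert–Schmidt norm. Under such a bound, bilinear problems can be solved with $O(\epsilon^{-2/3})$ matrix-vector products [10]. The cubic rate of [12] for smooth minimization over sets of small Gaussian width corresponds, after smoothing, to the same exponent $2/3$. Bounds logarithmic in $1/\epsilon$ are known too, but they grow polynomially with the number of coupling constraints [15] or with the number of blocks [6, 14].

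We obtain the following estimates for each fixed control dimension $m$, with no polynomial factor in either of these numbers. Logarithmic factors are omitted.

| Control dimension | $1$ | $2$ | $3$ | any fixed $m$ |
|---|---|---|---|---|
| Sweeps in [4] | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Sweeps in Theorem 1 | $1$ | $\epsilon^{-2/5}$ | $\epsilon^{-1/2}$ | $\epsilon^{-\frac23+\frac4{9m-3}}$ |

The problem class and the sweeps are those of [4]. In particular, all times receive the same multiplier, whereas the method of [6] queries each block at a point of its own. We know of no earlier estimate for these sweeps that is independent of the number of constraints and has an exponent below $2/3$.

The result concerns oracle complexity. Our method stores the pointwise solutions and performs expensive computations with them, so we claim no gain in arithmetic cost or in products with the coupling operator. The constant grows quickly with $m$, and $M$ can exceed the operator-norm constant of [4]. We do not prove that the exponent is optimal.

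Several ingredients are known. Keeping a separate cutting-plane model for each block is the multicut idea [2]. Our smoothing is a version of the entropic barrier [3], and its combination with cuts through centroids follows Dong, Jiang, Lee, Padmanabhan and Ye [6], the closest earlier work. Contracted objective functions appear in [5].

We add two ingredients. The first is a short list of directions in the space of multipliers that fits the local geometry at most times simultaneously. The second is a smoothing with a large parameter, which acts mainly outside the region explored along these directions. It creates little error and makes cuts in the unexplored region very effective.

Section 2 describes the problem and the oracle. Sections 3 and 4 present the smoothing and the common directions. Section 5 solves the dual problem, and Section 6 recovers a control and proves the main theorem. Section 7 treats optimal control.

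## 2 Problem formulation and pointwise models

We write $|\cdot|$ for the Euclidean norm. The letter $C_m$ denotes constants that depend only on $m$ and may change from line to line. Consider the problem

$$\inf_u\Big\{J(u)=\int_0^TF(t,u(t))\,dt:\ \ \mathcal Au=\int_0^TA(t)u(t)\,dt\in\mathcal Q,\ \ u(t)\in Q(t)\text{ a.e.}\Big\}.\tag1$$

**Assumption 1**

1. The set $\mathcal Q\subset\mathbb R^n$ is nonempty, convex and compact.
2. The sets $Q(t)\subset\mathbb R^m$ are nonempty, convex, compact and measurable in $t$. A bounded measurable function $r$ satisfies $|v|\le r(t)$ on $Q(t)$.
3. The function $F$ is bounded and measurable, and $F(t,\cdot)$ is convex and continuous on $Q(t)$.
4. The matrix $A(t)\in\mathbb R^{n\times m}$ is measurable, and $a(t)=\|A(t)\|_2$ is integrable.

The problem of [4], where $a$ is square integrable, takes this form after stacking the constraints.

Let $\sigma_{\mathcal Q}$ be the support function of $\mathcal Q$. The dual function is

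$$\Theta(z)=\sigma_{\mathcal Q}(z)+\int_0^T\max_{v\in Q(t)}\big[-F(t,v)-\langle A(t)^Tz,v\rangle\big]dt,$$

and the dual value is $D^*=-\inf\Theta$. Fix $\mu\ge0$. A *sweep* at $z\in\mathbb R^n$ returns a measurable function

$$u_{\mu,z}(t)\in\arg\max_{v\in Q(t)}\Big[-F(t,v)-\langle A(t)^Tz,v\rangle-\frac\mu2|v|^2\Big],\qquad t\in[0,T],\tag2$$

together with the values $F(t,u_{\mu,z}(t))$. These are problems (6) and (8) of [4]. The method knows $A$, $r$ and $\mathcal Q$. It learns about $F$ and $Q(t)$ only through sweeps.

Given $R>0$, put

$$M=R\int_0^Ta(t)r(t)\,dt,\qquad D=\frac12\int_0^T\max_{v\in Q(t)}|v|^2dt,$$

and assume $M>0$. With the smallest admissible $r$ we have $M\le R\,(2D\int_0^Ta^2)^{1/2}$.

Until Section 6 we take $\mu=0$. We leave aside the times with $a(t)r(t)=0$, at which (2) does not depend on $z$. On the other times, introduce the probability measure $\mathsf P(dt)=Ra(t)r(t)\,dt/M$, with integral $\mathsf E$, and define

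$$B_t=-\frac{A(t)}{a(t)},\qquad f_t(v)=\frac{F(t,r(t)v)}{Ra(t)r(t)},\qquad g_t(p)=\max_{v\in Q(t)/r(t)}\big[\langle p,v\rangle-f_t(v)\big].$$

Then $\|B_t\|_2=1$, and $g_t$ is convex and $1$-Lipschitz. Let $\sigma$ be the support function of $(R/M)\mathcal Q$. Up to an additive constant, $\Theta(Rz)/M$ equals

$$\theta(z)=\sigma(z)+\mathsf E\,g_t(B_t^Tz).$$

We minimize $\theta$ over $Z=\{z:|z|\le2\}$. From now on, a sweep at $z$ means (2) at $Rz$. It may be made outside $Z$.

A sweep at $z$ gives, for each $t$, an affine minorant $\langle\cdot,v\rangle-f_t(v)$ of $g_t$ which is exact at $B_t^Tz$. The *model* $h_t$ is the maximum of the minorants found so far. It is convex and $1$-Lipschitz, and it can only increase. Put

$$\theta_h(z)=\sigma(z)+\mathsf E\,h_t(B_t^Tz),\qquad\theta_h^*=\min_Z\theta_h.$$

For $\delta\in(0,1]$, our goal is to find a model $h$ and a point $\bar z\in Z$ with

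$$\theta(\bar z)-\theta_h^*\le\delta.\tag3$$

We always start with a sweep at $0$, after which $g_t(p)\le h_t(p)+4$ for $|p|\le2$. We then sweep at a minimizer $\bar z$ of $\theta_h$ on $Z$. This gives $\theta(\bar z)-\theta_h^*\le4$.

The proofs are written for matrices $B_t$ of rank $m$. If $B_t$ has rank $m'<m$, replace $\mathbb R^m$ at that time by the range of $B_t^T$, and use only the first $m'$ columns of the matrices $\Xi$ below. No further sweeps are needed, since our grids in $\mathbb R^m$ contain the corresponding grids in $\mathbb R^{m'}\times\{0\}$.

## 3 Entropy smoothing technique

Let $h:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz, and let $\gamma$ be the standard Gaussian measure. For $\eta>0$, define

$$L(u)=\eta\ln\int e^{(\langle u,q\rangle-h(q))/\eta}\,\gamma(dq),\qquad h^\eta(p)=\sup_u\,[\langle u,p\rangle-L(u)].$$

By the Gibbs variational inequality, every probability measure $\pi$ with mean $p$ satisfies

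$$h^\eta(p)\le\int h\,d\pi+\eta\,\mathrm{KL}(\pi\,\|\,\gamma),\tag4$$

where $\mathrm{KL}$ is the relative entropy. Thus $h^\eta$ is finite. It is differentiable because $L$ is strictly convex.

Fix $p$ and put $u=\nabla h^\eta(p)$. Let $\pi$ now be the measure with density proportional to $e^{-\psi}$, where

$$\psi(q)=\frac{h(q)-\langle u,q\rangle}\eta+\frac{|q|^2}2.$$

Its mean is $\nabla L(u)=p$, and it gives equality in (4). Its covariance $\Sigma$ defines the *local norm* $\|x\|=\langle\Sigma^{-1}x,x\rangle^{1/2}$.

We use the following form of Grünbaum's inequality (see [13] and [6, Theorem 2.14]).

> **(G)** For a log-concave density with mean $p$ and covariance $\Sigma$, every closed half-space containing a point $q$ has probability at least $1/e-\langle\Sigma^{-1}(q-p),q-p\rangle^{1/2}$.

Let $h_+\ge h$ be another convex $1$-Lipschitz function. We measure the change by

$$d=-\ln\int e^{-(h_+-h)/\eta}\,d\pi\ \ge0.\tag5$$

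**Lemma 1**

1. *We have $h(p)\le h^\eta(p)\le h(p)+\eta\big(\frac12|p|^2+\sqrt m+m\max\{0,\ln\frac1\eta\}\big)$.*
2. *For all $q$, we have $h_+^\eta(q)\ge h^\eta(p)+\langle u,q-p\rangle+\eta d$.*
3. *If $h_+(p)\ge h^\eta(p)+\eta$, then $d\ge1/3$.*

*Proof.* Equality in (4) and Jensen's inequality give $h^\eta(p)\ge\int h\,d\pi\ge h(p)$. For the upper bound, apply (4) to the Gaussian measure with mean $p$ and covariance $\min\{1,\eta^2\}I$.

Replacing $h$ by $h_+$ decreases $L(u)$ by exactly $\eta d$. This proves the second item.

For the third, consider the probability measure proportional to $e^{(\langle u,q\rangle-s)/\eta}\gamma(dq)\,ds$ on $\{s\ge h(q)\}$. It is log-concave, its mean is $(p,\int h\,d\pi+\eta)$, and the set $\{s\ge h_+(q)\}$ has probability $e^{-d}$. Let $\ell$ be an affine minorant of $h_+$ which is exact at $p$. The half-space $\{s\le\ell(q)\}$ contains the mean. By (G), $e^{-d}\le1-1/e$, so $d\ge1/3$. □

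By the first item, $|u|$ is bounded in terms of $m$ and $\eta$ when $|p|\le2$. The same then holds for the Lipschitz constant of $\psi(q)-|q|^2/2$, and hence for $\Sigma^{-1}$. So the local norms used below are integrable in $t$.

**Lemma 2**

1. *For all $q$, we have $\|q-p\|\le C_m\,(21m+\psi(q)-\psi(p))$.*
2. *If $d\le1/50$ and $\|x\|\le1/4$, then $h_+(p+x)+h_+(p-x)\le2h(p)+42m\eta$.*

*Proof.* Since $1/e-1/4>0.1$, separation and (G) show that every closed convex set of probability at least $0.9$ contains the ellipsoid $\mathcal E=\{q:\|q-p\|\le1/4\}$.

Let $\psi_*=\psi(q_*)$ be the minimum of $\psi$. Convexity and integration by parts give

$$\int(\psi-\psi_*)\,d\pi\le\int\langle\nabla\psi(q),q-q_*\rangle\,d\pi=m.$$

Hence $\psi\le\psi_*+20m$ with probability at least $0.95$, and therefore everywhere on $\mathcal E$.

For the first item, choose coordinates with $p=0$ and $\Sigma=I$. By Chebyshev's inequality, the maximum of the density is at least $1/C_m$. If $\psi(q)\le\psi_*+20m+1$, the density is at least $1/C_m$ on the convex hull of $q$ and $\mathcal E$. This hull has volume at least $|q|/C_m$, so $|q|<\rho$ for some $\rho$ depending only on $m$. For $|q|\ge\rho$, convexity along the ray through $q$ gives $\psi(q)-\psi(0)\ge|q|/\rho$. Thus $|q|\le\rho(1+\psi(q)-\psi_*)$ for all $q$. It remains to use $\psi(p)\le\psi_*+20m$.

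For the second item, (5) gives

$$\pi\{h_+-h>\eta\}\le\frac{1-e^{-d}}{1-1/e}<0.04.$$

So the convex function $\psi+(h_+-h)/\eta$ is at most $\psi(p)+21m$ with probability at least $0.9$, and hence on $\mathcal E$. Add its bounds at $p+x$ and $p-x$. The linear terms cancel, and the quadratic terms have the favourable sign. □

## 4 Common directions for the pointwise problems

The local norms at different times can be unrelated, while a sweep moves all arguments $B_t^Tz$ by one common vector. The next lemma finds a few parallelepipeds in the space of multipliers. At most times, one of them projects into the local ellipsoid. On average, these projections still measure every common displacement as well as the local norms do.

The choice of weights in the proof resembles optimal design [11]. Cauchy variables are used as in sketches for the $\ell_1$-norm [9].

**Lemma 3** *Let $\|\cdot\|_t$ be a measurable family of Euclidean norms on $\mathbb R^m$ such that $[w]=\mathsf E\|B_t^Tw\|_t$ is finite for all $w\in\mathbb R^n$. Let $0<\omega\le1$. There are a list $\mathcal F$ of $O(\ln^2\frac2\omega)$ matrices in $\mathbb R^{n\times m}$, a set $\mathcal T$ of times with $\mathsf P(\mathcal T)\ge1-\omega/8$, and a measurable choice $\Xi_t\in\mathcal F$ on $\mathcal T$ such that $X_t=B_t^T\Xi_t$ is invertible and*

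$$\|X_ts\|_t\le\tfrac14\quad\text{for }|s|_\infty\le1,\ t\in\mathcal T,\tag6$$

$$\mathsf E\big[1_{\mathcal T}\,|X_t^{-1}B_t^Tw|_\infty\big]\le C_m[w]\quad\text{for all }w\in\mathbb R^n.\tag7$$

*Proof.* For almost every $t$, the matrix $B_t^T$ vanishes on the kernel of the seminorm $[\cdot]$. Choose $w_1,\dots,w_I$ with $[w_i]\le1$ whose symmetric convex hull contains, modulo this kernel, all $w$ with $[w]\le1/2$. The vectors $b_{ti}=B_t^Tw_i$ span $\mathbb R^m$ for almost every $t$.

*Choice of weights.* For $\lambda$ in the standard simplex of $\mathbb R^I$, put $\lambda_i'=\frac12(\lambda_i+1/I)$ and

$$N_t^*(y)=\sum_i\lambda_i'\,|\langle y,b_{ti}\rangle|,\qquad\alpha_t=\sum_i\lambda_i'\,\|b_{ti}\|_t.$$

Then $\mathsf E\alpha_t\le1$. Let $N_t$ be the norm dual to $N_t^*$. An Auerbach basis gives vectors $y_1,\dots,y_m$ with $N_t^*(y_j)=1$ and $N_t(x)\le\sum_j|\langle y_j,x\rangle|$. Therefore $\sum_i\lambda_i'N_t(b_{ti})\le m$.

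Define $\Gamma_i(\lambda)=\mathsf E[(1+\alpha_t)N_t(b_{ti})]$. These functions are continuous by dominated convergence, because $N_t(b_{ti})\le2I$. Since $\lambda_i\le2\lambda_i'$, we have $\sum_i\lambda_i\Gamma_i(\lambda)\le4m$. For continuous functions on a simplex, Ky Fan's inequality [7] states that

$$\min_\lambda\max_i\Gamma_i(\lambda)\le\max_\lambda\sum_i\lambda_i\Gamma_i(\lambda).$$

So we can fix $\lambda$ with all $\Gamma_i(\lambda)\le4m$. By convexity and homogeneity,

$$\mathsf E\big[(1+\alpha_t)N_t(B_t^Tw)\big]\le8m[w]\quad\text{for all }w.\tag8$$

*Choice of matrices.* Let $\Xi$ have $m$ independent columns of the form $\sum_i\lambda_i'c_iw_i$, with independent standard Cauchy variables $c_i$. Fix $t$, and let $x_1,\dots,x_m$ be the columns of $X=B_t^T\Xi$. For fixed $y$, the product $\langle y,x_j\rangle$ is distributed as $N_t^*(y)$ times a standard Cauchy variable.

Choose $y_j\ne0$ orthogonal to all columns except $x_j$, as a function of these other columns. With probability at least $3/4$, we have $|\langle y_j,x_j\rangle|\ge N_t^*(y_j)/(4m)$ for all $j$. Then $X$ is invertible, and $(X^{-1}x)_j=\langle y_j,x\rangle/\langle y_j,x_j\rangle$. Hence

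$$|X^{-1}x|_\infty\le4mN_t(x)\quad\text{for all }x.\tag9$$

In coordinates orthonormal for $\|\cdot\|_t$, each entry of $X$ is Cauchy with scale at most $\alpha_t$. With probability at least $3/4$, all entries are at most $4m^2\alpha_t$ in absolute value. Then

$$\|Xs\|_t\le4m^4\alpha_t|s|_\infty\quad\text{for all }s.\tag{10}$$

Thus (9) and (10) hold together with probability at least $1/2$. Take $\lceil\log_2(16/\omega)\rceil$ independent matrices. By Fubini's theorem, for some realization, all times outside a set of measure $\omega/16$ have a matrix satisfying both. Remove also the times with $\alpha_t>16/\omega$, which have measure at most $\omega/16$. The remaining times form $\mathcal T$.

Let $\mathcal F$ consist of these matrices divided by $16m^42^j$, for integers $j$ with $1\le2^j\le34/\omega$. At $t\in\mathcal T$, take the first matrix satisfying (9) and (10), and the $j$ with $1+\alpha_t\le2^j<2(1+\alpha_t)$. Now (10) gives (6), while (8) and (9) give (7). □

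In our method the norms are known, so a suitable list can be selected deterministically without any sweep.

## 5 Solving the dual problem

In Sections 5.1–5.3 we assume $m\ge2$. Put

$$\omega=\delta^{\frac2{3m-1}},\qquad\Lambda=C_m\ln\frac2\delta,\qquad K=\lceil32000\,\Lambda\,\omega^{1-m}\rceil.\tag{11}$$

We take the constant so large that $\Lambda\ge m$ and $\Lambda\ge2+\sqrt m+m\ln(20\Lambda/\delta)$. By Lemma 1,

$$h(p)\le h^\eta(p)\le h(p)+\eta\Lambda\qquad\text{for }|p|\le2,\ \ \eta\ge\delta/(20\Lambda).\tag{12}$$

### 5.1 Stages of the method

Each stage has a base point $\bar z\in Z$. Write $\bar p_t=B_t^T\bar z$, and introduce the contracted functions

$$G_t(p)=4g_t\big(\tfrac34\bar p_t+\tfrac14p\big)-3g_t(\bar p_t),\qquad\theta_G(z)=\sigma(z)+\mathsf E\,G_t(B_t^Tz).$$

The function $G_t$ is $1$-Lipschitz, and $G_t\le g_t$. For $c(z)=\frac34\bar z+\frac14z$, convexity of $\sigma$ gives

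$$\theta(c(z))\le\tfrac34\theta(\bar z)+\tfrac14\theta_G(z).\tag{13}$$

Let $\ell$ be the minorant returned by a sweep at $c(z)$, and let $p=B_t^Tz$. Then $G_t(p)=\ell(p)+3(\ell(\bar p_t)-g_t(\bar p_t))\le\ell(p)$. Therefore

$$G_t(B_t^Tz)\le h_t(B_t^Tz)\quad\text{after a sweep at }c(z).\tag{14}$$

**Definition 1** *The pair $(\bar z,h)$ is $\Delta$-prepared if $\theta(\bar z)\le\theta_h^*+\Delta$ and we know convex functions $\nu_t\ge0$, with $\mathsf E\,\nu_t(B_t^Tz)$ finite for all $z$, which have the following properties.*

*(a) If $z\in Z$ and $\theta_h(z)\le\theta(\bar z)+\Delta$, then $\mathsf E\,\nu_t(B_t^Tz)\le\omega$.*

*(b) There are numbers $e_t\ge0$ with $\mathsf Ee_t\le\Delta/10$ such that $G_t(p)\le h_t(p)+e_t$ whenever $|p|\le2$ and $\nu_t(p)\le1$.*

The set $\{\nu_t\le1\}$ is the explored region at time $t$. By (a), a nearly optimal multiplier leaves it at few times. All these properties persist when the model increases. The initial pair of Section 2 is $40$-prepared, with $\nu_t=0$ and $e_t=4$.

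**Proposition 1** *Let $m\ge2$ and $\Delta\ge\delta$. A $\Delta$-prepared pair can be turned into a $\frac78\Delta$-prepared pair with at most $C_m\,\omega^{1-m}\ln^{m+1}\frac2\delta$ sweeps.*

The proof occupies the next two subsections.

### 5.2 Decreasing the gap

Set

$$\eta=\frac\Delta{20\Lambda},\qquad\tau=\frac\eta\omega,\qquad\kappa=\frac\Delta{40}.$$

We smooth the model with both parameters $\eta$ and $\tau$:

$$\varphi_t=\tfrac12h_t^\eta+\tfrac12\max\big\{h_t,\ h_t^\tau+\tau\Lambda(\nu_t-1)\big\},$$

$$\Phi_h(z)=\sigma(z)+\mathsf E\,\varphi_t(B_t^Tz)+\frac\kappa2|z|^2.$$

These functions are convex. By (12), $h_t\le\varphi_t\le h_t+\frac12\eta\Lambda+\frac12\tau\Lambda\nu_t$ for $|p|\le2$. Hence $\Phi_h\ge\theta_h$ on $Z$, and (a) gives

$$\Phi_h(z)\le\theta_h(z)+\frac\Delta{10}\qquad\text{if }z\in Z,\ \ \theta_h(z)\le\theta(\bar z)+\Delta.\tag{15}$$

**Iteration $k\ge0$.**

1. For the current model, find the minimizer $z_k$ and the minimum $\Phi_k$ of $\Phi_h$ on $Z$.
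2. Apply Lemma 3 to the local norms $\|\cdot\|_t$ of $h_t^\eta$ at $B_t^Tz_k$. Let $\mathcal F$ be the resulting list.
3. Sweep at $c(z_k+\Xi s)$ for all $\Xi\in\mathcal F$ and $s\in\{-1,0,1\}^m$, and update the model.
4. Stop if $k\ge1$ and $\Phi_{k+1}-\Phi_{k-1}\le2\Delta/K$.

Denote by $h$ and $h_+$ the models before and after iteration $k$. Put $p_t=B_t^Tz_k$ and $u_t=\nabla h_t^\eta(p_t)$, and let $d_t$ be the quantity (5) for the parameter $\eta$. Define

$$V_k=\{t:\ \nu_t(p_t)>1,\ \ G_t(p_t)>h_t^\tau(p_t)+\tau\}.$$

**Lemma 4** *At each iteration,*

$$\Phi_{k+1}-\Phi_k\ge\frac\eta2\,\mathsf Ed_t+\frac\tau6\,\mathsf P(V_k)+\frac\kappa2|z_{k+1}-z_k|^2.$$

*Proof.* We subdifferentiate the finite convex integral in $\Phi_h$ under the integral sign. This gives measurable subgradients $u_t'$, at $p_t$, of the maximum in the definition of $\varphi_t$, such that $z_k$ minimizes on $Z$ the function

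$$\sigma(z)+\tfrac12\mathsf E\langle u_t+u_t',B_t^Tz\rangle+\frac\kappa2|z|^2.\tag{16}$$

By Lemma 1.2, the new function $h_{+,t}^\eta$ lies at least $\eta d_t$ above the tangent of $h_t^\eta$ at $p_t$. The new maximum lies above the old one, and hence above its tangent with slope $u_t'$.

Let $t\in V_k$. Since $h_t^\tau\ge h_t$ and $\nu_t(p_t)>1$, only the second entry of the old maximum is active at $p_t$. Thus $u_t'\in\nabla h_t^\tau(p_t)+\tau\Lambda\,\partial\nu_t(p_t)$. By (14),

$$h_{+,t}(p_t)\ge G_t(p_t)>h_t^\tau(p_t)+\tau.$$

Items 2 and 3 of Lemma 1, with parameter $\tau$, show that the new maximum lies at least $\tau/3$ above the old tangent.

Integrate these bounds at $B_t^Tz_{k+1}$ and use the strong convexity of (16). □

Applying (15) at a minimizer of $\theta_h$, we get

$$\theta(\bar z)-\Delta\le\theta_h(z_k)\le\Phi_k\le\theta_h^*+\frac\Delta{10}\le\theta(\bar z)+\frac\Delta{10}.\tag{17}$$

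So the nondecreasing sequence $\Phi_k$ varies by at most $1.1\Delta$, and the process stops within $2K$ iterations. From now on, $k$ is the last iteration. Lemma 4, applied at $k-1$ and $k$, gives

$$\mathsf Ed_t\le\frac{80\Lambda}K,\qquad\mathsf P(V_k)\le\frac{240\Lambda\omega}K,\qquad|z_k-z_{k-1}|^2\le\frac{160}K.\tag{18}$$

We claim that

$$\mathsf E\max\{0,\ G_t(p_t)-h_t(p_t)\}\le\tfrac3{10}\Delta.\tag{19}$$

There are three kinds of times.

- Those with $\nu_t(p_t)\le1$ contribute at most $\Delta/10$, by (b).
- Those with $\nu_t(p_t)>1$ and $t\notin V_k$ have measure at most $\omega$, by (a) and (17). Their error is at most $2\tau\Lambda$ by (12), so they contribute at most $\Delta/10$.
- For $t\in V_k$, we use (14) at $z_{k-1}$. Both $G_t$ and $h_t$ are $1$-Lipschitz, so the error is at most $2|z_k-z_{k-1}|$. By (18) and (11), the contribution is at most

$$6100\,\Lambda\omega K^{-3/2}\le\tfrac1{10}\,\omega^{(3m-1)/2}=\tfrac1{10}\delta\le\tfrac1{10}\Delta.$$

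This proves (19). Together with (17), it gives $\theta_G(z_k)\le\theta_h^*+\Delta/2$. We take $\bar z_+=c(z_k)$ as the new base point. By (13),

$$\theta(\bar z_+)\le\theta_h^*+\tfrac78\Delta,\qquad\theta(\bar z_+)\le\theta(\bar z)+\tfrac18\Delta.\tag{20}$$

We shall also need a bound opposite to (19). By (13),

$$\theta_G(z_k)\ge4\theta(\bar z_+)-3\theta(\bar z)\ge\theta_h^*-3\Delta.$$

Thus $\mathsf E[h_t(p_t)-G_t(p_t)]\le3.1\Delta$, and (19) yields

$$\mathsf E\max\{0,\ h_t(p_t)-G_t(p_t)\}\le3.4\Delta.\tag{21}$$

### 5.3 Preparing the next stage

We keep the notation of the last iteration, including $\mathcal F$, $\mathcal T$ and $X_t$. Call a time *good* if $t\in\mathcal T$ and $d_t\le1/50$. By (18) and (11), the other times have measure at most $\omega/8+4000\Lambda/K\le\omega/4$.

*Size of the level set.* Let $\mathcal L=\{z\in Z:\theta_h(z)\le\theta(\bar z)+\Delta\}$. Take $z\in\mathcal L$ and put $q_t=B_t^Tz$. By (15) and (17), $\Phi_h(z)-\Phi_k\le2.1\Delta$. Since $z_k$ minimizes (16),

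$$\tfrac12\mathsf E\big[h_t^\eta(q_t)-h_t^\eta(p_t)-\langle u_t,q_t-p_t\rangle\big]\le2.1\Delta.$$

Let $\psi_t$ be the function of Section 3 associated with $h_t$, $\eta$ and $p_t$. Using (12) and $|q_t|\le2$, we get

$$\mathsf E[\psi_t(q_t)-\psi_t(p_t)]\le4.2\Delta/\eta+\Lambda+2=85\Lambda+2.$$

Lemma 2.1 now gives $[z-z_k]\le C_m\Lambda$. The point $\bar z$ also belongs to $\mathcal L$, and $z-\bar z_+=(z-z_k)-\frac34(\bar z-z_k)$. Hence (7) gives a number $\Lambda_1=C_m\Lambda\ge1$ such that

$$\mathsf E\big[1_{\mathcal T}\,|4X_t^{-1}B_t^T(z-\bar z_+)|_\infty\big]\le\Lambda_1\qquad\text{for all }z\in\mathcal L.\tag{22}$$

*Exploration.* Put $\vartheta=1/200$. Let $H$ be the smallest power of two with $\vartheta H\ge2\Lambda_1/\omega$, and define

$$S=\big\{\vartheta j:\ j\in\mathbb Z^m,\ \ |j|_\infty\in\{1,2,4,\dots,H\}\big\}.$$

This grid lies on the surfaces of nested cubes. It has at most $C_m(\Lambda/\omega)^{m-1}$ points. We sweep at $\bar z_++\frac14\Xi s$ for all $\Xi\in\mathcal F$ and $s\in S$, and denote the resulting model by $\tilde h$.

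Write $p_t^+=B_t^T\bar z_+$. The new functions in Definition 1 are

$$\nu_t^+(q)=\begin{cases}|4X_t^{-1}(q-p_t^+)|_\infty/(\vartheta H)&\text{if $t$ is good},\\ 2&\text{otherwise}.\end{cases}$$

Their integrals are finite by (7).

*Property (a).* If $z\in Z$ and $\theta_{\tilde h}(z)\le\theta(\bar z_+)+\frac78\Delta$, then $z\in\mathcal L$ by (20). So (22) gives $\mathsf E\,\nu_t^+(B_t^Tz)\le\omega/2+2\cdot\omega/4=\omega$.

*Property (b).* Only good times matter. Fix one, and let $\ell_0$ be the minorant returned by the sweep at $\bar z_+$. For $x\in\mathbb R^m$, put

$$\hat g(x)=(g_t-\ell_0)\big(p_t^++\tfrac14X_tx\big),\qquad\hat h(x)=(\tilde h_t-\ell_0)\big(p_t^++\tfrac14X_tx\big).$$

Then $0\le\hat h\le\hat g$ and $\hat g(0)=0$. For $s\in\{-1,1\}^m$, inequalities (14) and (6) and Lemma 2.2 give

$$\begin{aligned}\hat g(s)+\hat g(-s)&=\tfrac14\big[G_t(p_t+X_ts)+G_t(p_t-X_ts)-2G_t(p_t)\big]\\&\le\Omega_t:=\tfrac12\max\{0,\ h_t(p_t)-G_t(p_t)\}+11m\eta.\end{aligned}$$

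By (21) and $\Lambda\ge m$, we have $\mathsf E\Omega_t\le3\Delta$. By convexity,

$$\hat g(x)\le\Omega_t|x|_\infty\qquad\text{for }|x|_\infty\le1.\tag{23}$$

At the point $p_t^++\frac14X_tx$, the function contracted around the new base point exceeds $\tilde h_t$ by exactly $4\hat g(x/4)-\hat h(x)$. We show that

$$4\hat g(x/4)\le\hat h(x)+4\vartheta\Omega_t\qquad\text{for }|x|_\infty\le\vartheta H.\tag{24}$$

If $|x|_\infty\le2\vartheta$, this follows from (23). Otherwise, choose $\lambda\in[\frac14,\frac12]$ such that $|\lambda x|_\infty/\vartheta\in\{1,2,4,\dots,H\}$. Then $\lambda x$ is a convex combination of points $s\in S$ with $|s-\lambda x|_\infty\le\vartheta$.

Write such a point as $s=\lambda x+(1-\lambda)y$, so that $(1-\lambda)|y|_\infty\le\vartheta$. The exploration gave an affine function $\ell\le\hat h$ with $\ell(s)=\hat g(s)$. By (23),

$$\hat g(s)=\lambda\ell(x)+(1-\lambda)\ell(y)\le\lambda\hat h(x)+\vartheta\Omega_t.$$

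By convexity, $\hat g(\lambda x)$ satisfies the same bound. Finally, $4\hat g(x/4)\le\hat g(\lambda x)/\lambda$, and (24) follows.

Thus (b) holds with $e_t=4\vartheta\Omega_t$, since $\mathsf Ee_t\le0.06\Delta\le\frac1{10}\cdot\frac78\Delta$. In view of (20), the pair $(\bar z_+,\tilde h)$ is $\frac78\Delta$-prepared.

Every list has $O(\ln^2\frac2\delta)$ elements. So the stage has made at most

$$C_m\ln^2\frac2\delta\cdot\Big(K+(\Lambda/\omega)^{m-1}\Big)\le C_m\,\omega^{1-m}\ln^{m+1}\frac2\delta$$

sweeps. This proves Proposition 1. □

### 5.4 Scalar controls

For $m=1$, the surface of a cube consists of two points, and no smoothing is needed. The argument below adapts scaling and iterative refinement for separable problems [1, 8] to a common multiplier.

**Proposition 2** *If $m=1$, then (3) can be reached with $O(\ln^2\frac2\delta)$ sweeps.*

*Proof.* Put $\chi=\delta/22$. For a standard Gaussian vector $w\in\mathbb R^n$, each $B_t^Tw$ is standard Gaussian. By Fubini's theorem, we can fix $w$ such that $\chi\le|B_t^Tw|\le1/\chi$ outside a set of times of measure at most $2\chi$.

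Given $\bar z\in Z$, sweep at $\bar z$ and at $\bar z\pm2^jw$ for all integers $|j|\le\lceil\log_2(4/\chi^2)\rceil$. Let $z$ minimize the resulting $\theta_h$ on $Z$. Put $p=B_t^T\bar z$ and $x=B_t^T(z-\bar z)$, so that $|x|\le4$.

If $t$ is not exceptional and $|x|\ge\chi$, the model is exact at $p$ and at some $p+s$ with $s/x\in[\frac12,1]$. Convexity of $g_t$ and $h_t$ gives

$$g_t(p+\tfrac x2)-g_t(p)\le\frac x{2s}\big(h_t(p+s)-h_t(p)\big)\le\tfrac12\big(h_t(p+x)-g_t(p)\big).$$

At the other times, the first expression exceeds the last by at most $|x|$. Integrating, we get

$$\theta\big(\tfrac12(\bar z+z)\big)-\theta_h^*\le\tfrac12\big(\theta(\bar z)-\theta_h^*\big)+9\chi.$$

Replace $\bar z$ by $\frac12(\bar z+z)$ and repeat. The initial gap is at most $4$, so after $\lceil\log_2(1/\chi)\rceil$ repetitions it is at most $22\chi=\delta$. □

## 6 Approximate primal solution and complexity bound

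**Theorem 1** *Let Assumption 1 hold, and let $R>0$ and $0<\epsilon\le M$. Let the sweeps (2) use any fixed $\mu\ge0$ with $\mu D\le\epsilon/2$. A deterministic method with exact auxiliary computations makes at most*

$$C_m\left(\frac M\epsilon\right)^{\frac{2m-2}{3m-1}}\ln^{m+2}\frac{2M}\epsilon$$

*sweeps and returns a vector $\hat z$ and a control $\hat u$, with $\hat u(t)\in Q(t)$ a.e., such that*

$$J(\hat u)+2R\,\mathrm{dist}(\mathcal A\hat u,\mathcal Q)+\Theta(\hat z)\le\epsilon.\tag{25}$$

*If $\Theta$ has a minimizer of norm at most $R$, then*

$$\Theta(\hat z)-\min\Theta\le\epsilon,\qquad|J(\hat u)-D^*|\le\epsilon,\qquad\mathrm{dist}(\mathcal A\hat u,\mathcal Q)\le\epsilon/R.\tag{26}$$

*Proof.* First let $\mu=0$, and put $\delta=\epsilon/(2M)$. For $m\ge2$, we start from the $40$-prepared pair and apply Proposition 1 until $\Delta\le\delta$. This takes $O(\ln\frac2\delta)$ stages. For $m=1$ we use Proposition 2. In both cases (3) is reached within the stated number of sweeps. Set $\hat z=R\bar z$.

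Let $v_1(t),\dots,v_I(t)\in Q(t)/r(t)$ be the normalized answers of all sweeps. Consider measurable weights $\lambda(t)$ in the standard simplex, and put $v_\lambda=\sum_i\lambda_iv_i$. These weights form a convex weakly compact subset of $L^2(\mathsf P)$. The minimax theorem gives

$$\min_\lambda\max_{z\in Z}\Big\{\mathsf E\sum_i\lambda_i\big[f_t(v_i)-\langle v_i,B_t^Tz\rangle\big]-\sigma(z)\Big\}=\max_{z\in Z}\,[-\theta_h(z)]=-\theta_h^*.$$

Take optimal weights and set $\hat u=rv_\lambda$. At the times with $a(t)r(t)=0$, use the answer of any sweep. Their contributions to $J(\hat u)$ and $\Theta(\hat z)$ cancel. We have

$$\max_{z\in Z}\big[-\mathsf E\langle v_\lambda,B_t^Tz\rangle-\sigma(z)\big]=\frac{2R}M\,\mathrm{dist}(\mathcal A\hat u,\mathcal Q).$$

By convexity of $f_t$, the left side of (25) is therefore at most $M(\theta(\bar z)-\theta_h^*)\le\epsilon/2$.

For $\mu>0$, apply this result to $F(t,v)+\frac\mu2|v|^2$. Returning to $F$ does not increase $J$, and increases $\Theta$ by at most $\mu D\le\epsilon/2$. This proves (25).

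Finally, let $z^*$ minimize $\Theta$, with $|z^*|\le R$, and put $\rho=\mathrm{dist}(\mathcal A\hat u,\mathcal Q)$. The definition of $\Theta$ gives

$$J(\hat u)+\Theta(z^*)\ge\sigma_{\mathcal Q}(z^*)-\langle\mathcal A\hat u,z^*\rangle\ge-R\rho.$$

So the left side of (25) is the sum of the three nonnegative numbers

$$J(\hat u)-D^*+R\rho,\qquad R\rho,\qquad\Theta(\hat z)-\Theta(z^*).$$

Each is at most $\epsilon$, which gives (26). □

The value $\mu=\epsilon/(4D)$ used in [4] is admissible. The bounds (26) imply the guarantees obtained there for the dual value, the primal value and the infeasibility. Our control is a pointwise convex combination of the answers of several sweeps, whereas [4] returns the answer of a single sweep.

## 7 Application to optimal control

Consider the system $\dot x=A_0(t)x+B_0(t)u$, $x(0)=x_0$, with continuous coefficients. The cost and the control constraints satisfy Assumption 1, and the state must lie in compact convex sets at inspection moments $t_1<\dots<t_N$. Let $\Psi(t,s)$ be the transition matrix. As shown in [4, Section 7], this is problem (1), where $A(t)$ stacks the matrices $\Psi(t_i,t)B_0(t)1_{\{t\le t_i\}}$. A sweep consists of a backward integration of the adjoint equation, followed by the pointwise problems (2). We have

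$$M\le R\int_0^Tr(t)\Big(\sum_{t_i\ge t}\|\Psi(t_i,t)B_0(t)\|_2^2\Big)^{1/2}dt.$$

Suppose that $\|\Psi(t,s)\|_2\le k_0e^{-\beta(t-s)}$ for $t\ge s$, with $\beta>0$, that $\|B_0(t)\|_2\le k_1$ and $r(t)\le r_0$, and that the inspection moments are at least $t_0>0$ apart. Summing a geometric series gives

$$M\le\frac{R\,r_0k_0k_1T}{\sqrt{1-e^{-2\beta t_0}}}.$$

The state dimension and the number of inspection moments enter Theorem 1 only through $M$. For a single input, the number of sweeps is $O(\ln^2(2M/\epsilon))$, by Proposition 2. For two and three inputs it is of order $(M/\epsilon)^{2/5}$ and $(M/\epsilon)^{1/2}$, up to logarithmic factors.
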